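# SPLICE: a Near-Tight Lower Bound on the Communication Needed to Validate Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In validated decentralized learning, introduced by Bakshi et al., honest agents must either reach an admissible model or detect that Byzantine agents are present. Their VALID protocol uses randomized hashing and pays an additive $O(|\mathcal E|^2)$ communication term, where $\mathcal E$ is the set of links. We determine how far the cost of validation can be lowered. The answer depends on the number $r$ of *challenges*, that is, moments at which the protocol draws fresh randomness. For $n$ agents, dimension $d$, failure probability $2^{-\lambda}$ and a small inverse-polynomial error, the number of bits per link needed on the worst graph is
$$d+\min\big\{nd,\ (nd\,\lambda^{r})^{1/(r+1)}\big\},$$
up to polylogarithmic factors. The lower bound holds on a ring with one Byzantine agent and noiseless data. It counts only the bits sent when no adversary is present. The matching protocol works on every graph, against any number of computationally unbounded Byzantine agents that leave the honest agents connected. In particular, the dependence on the network size can be made polylogarithmic, and for fixed $d$ and $\lambda$ this takes $\Theta(\log n/\log\log n)$ challenges.

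## I. Introduction

Decentralized learning is cheap because agents can add up what they hear before passing it on. A few numbers per link are enough to average over an arbitrarily large network. The same compression lets a faulty agent alter the contributions of many others at once. Bakshi, Ghasvarianjahromi, Yakimenka, Beemer, Kosut and Kliewer [1] proposed that such tampering need only be detected. Their VALID protocol checks, among other things, that the final gradients sum to nearly zero and fit within a heterogeneity budget. It broadcasts information about every link, and its stated communication per agent is $O(dT+|\mathcal E|^2)$ for $T$ learning rounds.

We ask how much of the network-dependent term is necessary. Our main result is a lower bound for every protocol, in terms of how often it draws fresh randomness. On a ring, a deterministic protocol can do little better than deliver every gradient to every agent. Any constant number of challenges leaves a polynomial cost. We then give a protocol that meets the bound, up to polylogarithmic factors, in the network size, the dimension, the confidence and the number of challenges simultaneously.

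*Outline of the paper:* Section II fixes the model and Section III states the results. Sections IV and V describe the attack and the protocol. The proofs are in the appendix.

*Related work:* Apart from [1], the closest work concerns secure aggregation in sensor networks. Chan, Perrig and Song [2] verify a sum with polylogarithmic congestion using a Merkle tree of partial sums, and Frikken and Dougherty [3] save a logarithm. Both need collision-resistant hashing and a trusted base station that shares keys with the sensors. Bhaskar, Jaiswal and Telang [4] prove an $\Omega(n)$ congestion bound for one-round aggregation protocols. Our lower bound allows any number of rounds of interaction. Chen et al. [5] bound the cost of summation when crashes must be tolerated. Bartusek et al. [6] nearly determine the communication of secure computation with abort on complete networks, using cryptographic protocols. Recent scalable robust aggregation for learning relies on committees with honest supermajorities [7]. We know of no earlier trade-off between challenges and communication for validation.

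Several ingredients are borrowed. Joining two executions along a link where they agree is a classical argument [8], [9], and our use of the chain rule resembles round elimination [10]. Sampling a second input consistent with a transcript appears in [11]. Comparing a causal attacker with an ideal conditioned experiment by relative entropy follows Chung and Pass [12]. The protocol adapts the sum tree of [2], uses a fresh hash key at each level as in [13], and uses self-election as in [6]. Its polynomial hashing, neighbor comparisons and final alarm flood follow [1]. The new elements are the nested checkpoints in the attack, the unconditional analysis of the interactive sum tree, and an election weighted by the heterogeneity budget of [1].

## II. Preliminaries

### A. Learning Problem

There are $n$ agents, forming the set $\mathcal V$. Agent $v$ samples from $P_v$ and has local loss $F_v(x)=\mathbb E_{D\sim P_v}f(x,D)$, for $x\in\mathbb R^d$. Let $x^*$ minimize $\sum_vF_v$. As in [1], the instance $P=(P_v)$ is *$\delta$-heterogeneous* if
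$$\frac1n\sum_v\|\nabla F_v(x^*)\|^2\le\delta .$$
Norms are Euclidean and logarithms are binary.

*Noiseless mean estimation* is the case $f(x,D)=\frac12\|x-D\|^2$, with each $P_v$ a point mass at some $\theta_v$ in the ball of radius $2\sqrt\delta$ about the origin. It meets the smoothness, convexity, finiteness and variance assumptions of [1]. A lower bound for it applies to every problem class that contains it.

### B. Network, Protocols, and Adversaries

The agents communicate for a fixed number of synchronous rounds over a known connected graph $\mathcal G=(\mathcal V,\mathcal E)$. An unknown set $\mathcal B$ of $b$ agents is Byzantine. The other $h=n-b$ agents form the honest set $\mathcal H$. Byzantine agents are computationally unbounded. They see all data and messages up to and including the current round.

**Definition 1 (Challenges).** A protocol has $r$ *challenges* if its rounds are divided in advance into consecutive phases $0,1,\dots,r$, and honest agents toss coins only at the start of phases $1,\dots,r$. We write $\rho_j$ for all coins tossed at the start of phase $j$, and $\rho=(\rho_1,\dots,\rho_r)$. The $\rho_j$ are independent of each other and of the data. Byzantine agents learn $\rho_j$ when it is drawn.

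Our lower bound holds even if a trusted beacon gives $\rho_j$ to every agent. Our protocol uses only local coins.

**Remark 1.** Protocols with private coins are covered as well. Call a round *random* if some agent's messages or output in that round are not determined by its data and the messages it has already sent and received. In each random round, let every agent draw from the corresponding conditional law using fresh coins, which it then discards. The law of the execution is unchanged under every attack. Revealing these coins does not help an adversary who sees the messages, since it could sample them from their posterior. So $r$ random rounds amount to $r$ challenges. With its broadcasts run in parallel, the validation phase of VALID has two random rounds: one announces hash values and one announces keys.

**Definition 2 (Cost).** The *transcript* of a link lists the messages sent over it in both directions, with their round numbers. A protocol has *cost* at most $k$ if each link has a prefix-free code for its transcript whose expected length is at most $k$ on every instance when $\mathcal B=\emptyset$.

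### C. Admissible Consensus Models

**Definition 3 ([1]).** For $\mathcal U\subseteq\mathcal V$, the set $\mathcal A(\mathcal U,P,\delta')$ consists of those $x$ for which there are vectors $(z_v)_{v\in\mathcal V}$ with
$$z_u=\nabla F_u(x)\ \ (u\in\mathcal U),\qquad \sum_vz_v=0,\qquad \sum_v\|z_v\|^2\le n\delta'.$$

This set can only grow when $\mathcal U$ shrinks. For noiseless mean estimation with $b\ge1$, let $\bar\theta$ be the honest mean and $\Delta=\sum_{u\in\mathcal H}\|\theta_u-\bar\theta\|^2$. The best choice makes the Byzantine $z_v$ equal, and gives $\sum_v\|z_v\|^2=\Delta+(h+h^2/b)\|x-\bar\theta\|^2$. Hence
$$\mathcal A(\mathcal H,P,\delta')=\Big\{x:\ \|x-\bar\theta\|^2\le\frac{b\,(n\delta'-\Delta)}{hn}\Big\}.\tag{1}$$

### D. Protocol objectives

Each honest agent either raises the alarm or accepts a model $\hat x_v$. Let $\mathcal H_\top$ be the set of honest agents that accept. For $\epsilon>0$ and $\delta'\ge\delta$, an execution is *$(\epsilon,\delta')$-successful* if one of the following holds.

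- *a)* $\mathcal B=\emptyset$, all agents accept, and $\frac1n\sum_v\|\hat x_v-x^*\|^2<\epsilon$.
- *b)* $\mathcal B\ne\emptyset$, $\mathcal H_\top\neq\emptyset$, and $\frac1{|\mathcal H_\top|}\sum_{v\in\mathcal H_\top}\|\hat x_v-x\|^2<\epsilon$ for some $x\in\mathcal A(\mathcal H_\top,P,\delta')$.
- *c)* $\mathcal B\neq\emptyset$ and $\mathcal H_\top=\emptyset$.

The objective of [1] is the case $\delta'=\delta$. A larger $\delta'$ makes the task easier.

### E. Assumptions

Both standing assumptions come from [1].

**Assumption 1.** The honest agents induce a nonempty connected subgraph.

**Assumption 2.** The instance is $\delta$-heterogeneous for a known $\delta>0$.

## III. Main Results

Throughout, $r\ge0$ and $\lambda\ge3$ are integers. Define
$$\Psi_r(n,d,\lambda)=d+\min\big\{nd,\ (nd\,\lambda^r)^{1/(r+1)}\big\}.$$

**Theorem 1 (The SPLICE lower bound).** Let $\mathcal G$ be the ring on $n$ agents, and suppose that
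$$\nu:=\min\left\{n,\ \sqrt{\frac{\delta}{\epsilon+(\delta'-\delta)/n}}\right\}\ \ge\ 2^{15}.$$
Let $\Pi$ be a protocol for noiseless mean estimation with $r$ challenges and cost at most $k$. Suppose that $\Pi$ is $(\epsilon,\delta')$-successful with probability at least $1-2^{-\lambda}$ on every $\delta$-heterogeneous instance, under every attack with $b\le1$. Then
$$k\ \ge\ 2^{-22}\,\Psi_r(\nu,d,\lambda).$$

For the objective of [1], we have $\nu=n$ as soon as $\epsilon\le\delta/n^2$. Slack does not remove the polynomial cost: if $\delta'=2\delta$ and $\epsilon\le\delta/n$, then $\nu\ge\sqrt{n/2}$.

The matching protocol is a validation phase that can follow any learning algorithm. Fix thresholds $\alpha\ge0$ and $\Gamma>0$. Call $(z_v)_{v\in\mathcal V}$ *balanced* if $\|\sum_vz_v\|\le n\alpha$ and $\sum_v\|z_v\|^2\le n\Gamma$.

**Theorem 2 (The AUDIT protocol).** Let each honest agent hold a candidate model $\hat x_v$ and a vector $g_v$, whose coordinates are $p$-bit integer multiples of a common unit. Put $\Lambda=p+\log(nd\lambda)$. On every connected graph, AUDIT uses at most $r$ challenges and has the following guarantees.

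- **A. Completeness:** If $\mathcal B=\emptyset$, the candidates are equal, and $(g_v)$ is balanced, then all agents accept with probability at least $1-2^{-\lambda}$.
- **B. Soundness:** Under Assumption 1 and any attack, the following holds with probability at least $1-2^{-\lambda}$. If some honest agent accepts, then the honest candidates are equal and $(g_u)_{u\in\mathcal H}$ extends to a balanced family.
- **C. Complexity:** The cost is $O(\Psi_r(n,d,\lambda)\Lambda^3)$. The same bound limits what an honest agent sends over a link under attack. There are $O(n\Lambda)$ rounds.

**Corollary 3 (Validated learning).**

- **A. Smooth losses:** Let every $\nabla F_v$ be $\beta$-Lipschitz. Suppose a learning phase ensures $\|g_v-\nabla F_v(\hat x_v)\|\le\zeta$ for all honest $v$. Suppose also that, when $\mathcal B=\emptyset$, it gives all agents the same candidate, within distance $\zeta/\beta$ of $x^*$. Then following it with AUDIT is $(\epsilon,\delta')$-successful with probability at least $1-2^{-\lambda}$, for every $\epsilon>\zeta^2/\beta^2$ and $\delta'=(\sqrt\delta+6\sqrt n\,\zeta)^2$.
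- **B. Optimality:** Consider noiseless mean estimation with $\delta'=\delta$, $n\ge2^{15}$ and $n^2\le\delta/\epsilon\le n^{O(1)}$. With $r$ challenges and failure probability $2^{-\lambda}$, the least cost on the worst $n$-agent graph is $\Omega(\Psi_r(n,d,\lambda))$ and $O(\Psi_r(n,d,\lambda)\log^3(nd\lambda))$.

For $\lambda\le nd$, part B gives the following costs, up to polylogarithmic factors.

| Challenges | Bits per link |
|---|---|
| none | $nd$ |
| one | $d+\sqrt{nd\lambda}$ |
| two, as in VALID | $d+(nd\lambda^2)^{1/3}$ |
| $\log(nd)$ or more | $d+\lambda$ |

For $\lambda\ge nd$, the cost is $nd$ however many challenges are used. Without validation, the same problem costs $O(d\log(nd))$ bits per link. For fixed $d$ and $\lambda$, the quantity $n^{1/(r+1)}$ is polylogarithmic exactly when $r=\Omega(\log n/\log\log n)$.

**Remark 2 (Scope).** The bounds match on the worst graph, and particular graphs can be easier. The attack is not computationally efficient, so it does not conflict with [2], [3]. For general losses, Corollary 3.A allows slack in the heterogeneity budget, as does the heterogeneity test of [1]. This slack vanishes with $\zeta$.

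## IV. The SPLICE Attack

The Byzantine agent shows one adversary-free execution to its left and another to its right. It succeeds if the two agree on one link elsewhere on the ring. Fresh hashes make a false execution chosen in advance easy to catch. The attacker therefore fixes the false data gradually, committing to a longer arc after each challenge.

### A. Hard instances

Let $m^*=\lfloor2^{-15}\nu\rfloor\ge2^{-16}\nu$. Take positive integers $M_0,M$ with $m:=M_0M^r\le m^*$.

Fix a code $\mathcal K\subseteq\{0,\dots,2047\}^d$ with $2^{8d}$ words at mutual distance at least $\sqrt d$. It can be built greedily, because the number of $z\in\mathbb Z^d$ with $\|z\|^2<d$ is at most $\sum_ze^{d-\|z\|^2}\le(2e)^d\le8^d$.

Let $\ell=\lfloor n/(2^{12}m)\rfloor\ge n/(2^{13}m)$. Divide the ring into $m$ consecutive *sites*. Each site consists of a left arm of $2047\ell$ agents, one center agent, and a right arm of $2047\ell$ agents. Leftover agents are appended to one fixed site. Centers and leftover agents always hold $0$. Choose $s>0$ so that $4094\,\ell m\,s^2d=n\delta$. Then $\delta\le s^2d\le4\delta$.

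A site encodes $y\in\mathcal K$ as follows. In coordinate $i$, the first $\ell y_i$ agents of the left arm hold $s$ and the rest hold $-s$. The right arm holds the negatives of the left arm's vectors.

Every $X\in\mathcal K^m$ thus defines an instance with $\sum_v\theta_v=0$ and $\sum_v\|\theta_v\|^2=n\delta$. This instance is $\delta$-heterogeneous and has $x^*=0$. Write $\mathrm{Exec}(X,\rho)$ for its adversary-free execution.

### B. Checkpoints

Choose a uniformly random starting site $o$, and number the sites $1,\dots,m$ from there. Let $e_i$ be the link from site $i$ to the next, so that $e_m$ closes the ring. Let $\tau_i^j$ be the phase-$j$ transcript of $e_i$ in $\mathrm{Exec}(X,\rho)$.

Let $C_j$ be the set of multiples of $M_0M^j$ in $\{1,\dots,m\}$. Then $C_0\supseteq\dots\supseteq C_r=\{m\}$. Define
$$W_j=(\tau_i^j:i\in C_j),\qquad W=W(X,\rho)=(W_0,\dots,W_r).$$
Given $o$, the variable $W_j$ is a function of $(X,\rho_{\le j})$. Since the sets are nested, $W_{\le j}$ contains the transcript of $e_i$ through phase $j$ for every $i\in C_j$.

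### C. The ideal experiment

Draw $o$, a site number $w$, and $X\in\mathcal K^m$ uniformly, and draw $\rho$, all independently. Put
$$Z=(o,w,X_{<w},\rho,W).$$
Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $(X',Z)$ has the same law as $(X,Z)$. In particular, $X'_{<w}=X_{<w}$ and $W(X',\rho)=W(X,\rho)$.

Let $c_j$ be the least element of $C_j$ that is at least $w$, and put $U_j=(X'_w,\dots,X'_{c_j})$. We denote by $\mathsf Q$ the law of
$$(o,w,X,U_0,\rho_1,U_1,\dots,\rho_r,U_r).\tag{2}$$
This experiment is not yet an attack, because $U_j$ may be correlated with later challenges.

### D. The real attack

1. Draw $(o,w,X,U_0)$ from its law under $\mathsf Q$. This fixes the instance and the Byzantine agent. The data follow $X$, except that the left arm of site $w$ encodes $X'_w$, the first entry of $U_0$. The center of site $w$ is Byzantine.
2. When $\rho_j$ is revealed, draw $U_j$ from its $\mathsf Q$-conditional law given the preceding entries of (2). Where that law is undefined, extend $U_{j-1}$ arbitrarily.
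3. To the right neighbor, send what the center sends in $\mathrm{Exec}(X,\rho)$.
4. In phase $j$, simulate sites $1,\dots,c_j$ from the first round through phase $j$, with data $(X_{<w},U_j)$ and coins $\rho_{\le j}$. Feed into the two ends of this arc the messages that enter it in $\mathrm{Exec}(X,\rho)$. Send the left neighbor the simulated center's phase-$j$ messages.

No step uses a future challenge. Let $\mathsf R$ be the resulting law of (2), and under $\mathsf R$ write $X'=(X_{<w},U_r)$.

The analysis compares $\mathsf R$ with $\mathsf Q$. Each phase has $M$ times fewer checkpoints than the one before. Later checkpoints therefore say little about a typical arc that has already been fixed. This gives $D(\mathsf Q\|\mathsf R)\le k/(M-1)$, however large $r$ is.

## V. The AUDIT Protocol

An agent raises the alarm if a check fails, if a scheduled message is missing or malformed, or if a number overflows its format. It then stays silent until the alarm phase. To *compare* a string, each agent sends it to all neighbors and checks that theirs are identical.

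At the start, the agents compare their candidates, and each checks that $\|g_v\|^2\le n\Gamma$.

### A. Primitives

*1) Sharing within intervals.* Number the agents $1,\dots,n$ in depth-first order along a fixed spanning tree. The tree paths from $v$ to $v+1$ together use each tree link at most twice.

Suppose $\{1,\dots,n\}$ is partitioned into intervals, and each interval has some fixed-length items held by designated members. One sweep in each direction delivers all items of an interval to all its members. This takes $O(n)$ rounds on a fixed schedule. Each link carries at most twice the largest total item length of an interval. Byzantine relays may corrupt these deliveries, and soundness will not depend on their correctness.

*2) Weighted challenges.* Put
$$t=4\big(\lambda+\lceil\log(r+1)\rceil\big),\qquad \pi_v=\frac1{2n}\Big(1+\frac{\|g_v\|^2}{\Gamma}\Big)\le1 .$$
In a challenge, agent $v$ performs $t$ independent trials. Each trial produces, with probability $\pi_v$, a uniform key in a finite field $\mathbb F$.

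For $n$ rounds, each agent forwards every key that is new to it, including its own. An agent that sees more than $3t$ distinct keys raises the alarm. The agents then compare their key sets.

*3) Digests.* The hash of a string $y\in\mathbb F^N$ under key $\sigma$ is $\sum_iy_i\sigma^{i-1}$. The *digest* of $y$ lists its hashes under the current keys in a fixed order, padded to $3t$ entries. Bits are read as field elements. We take $|\mathbb F|$ to be at least twice the length of any hashed string.

### B. Sum phase

Let $L=\lceil\log n\rceil$. The dyadic intervals of height $i$ are the nonempty sets of the form $((a-1)2^i,a2^i]\cap\{1,\dots,n\}$. Every agent computes a *label* $(G,q)$ for each dyadic interval containing it. The label of $\{v\}$ is $(g_v,\|g_v\|^2)$.

For $i=1,\dots,L$, every interval $J$ of height $i$ proceeds as follows.

1. The first agent of each child of $J$ shares that child's label within $J$.
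2. Each $v\in J$ forms its *record* of $J$, the ordered pair of child labels. It uses its own label for the child containing $v$, and the received label for the other child $J'$. A missing child has label $(0,0)$.
3. Agent $v$ checks that the received label satisfies $\|G\|^2\le|J'|\,q$. Its label for $J$ is the sum of the two labels.

Finally, each agent checks that its label for $\{1,\dots,n\}$ satisfies $\|G\|\le n\alpha$ and $q\le n\Gamma$. All arithmetic is exact, with $O(\Lambda)$ bits per number.

### C. Consistency phase

This phase checks that honest agents hold the same records. Fix heights $0\le a_0\le\dots\le a_r=L$, chosen in Appendix B, and put $a_{-1}=0$.

Stage $j=0,\dots,r$ runs in every dyadic interval $I$ of height $a_j$. Its *items* are:

- the records of the dyadic subintervals of $I$ with height in $(a_{j-1},a_j]$;
- for $j\ge1$, the stage-$(j-1)$ lists of the dyadic subintervals of height $a_{j-1}$.

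Each item belongs to a subinterval, and every agent in that subinterval already holds its own version of it.

For $j\ge1$, the stage opens with a network-wide challenge, and items are represented by their digests. In stage $0$ they are represented in full. The first agent of each item's subinterval shares the representation within $I$. Each agent then forms its *stage-$j$ list*, with one entry per item. Where it has its own version of an item, it uses the representation of that version. Elsewhere it uses what it received.

After stage $r$, the agents compare their stage-$r$ lists.

### D. Alarm phase

For $n$ rounds, every agent that has raised the alarm tells its neighbors once, and they raise it too. Agents that have not raised it by the end accept their candidates.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal S$ be the event, determined by the tuple (2), that

- $W(X',\rho)=W(X,\rho)$;
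- $X'_w\ne X_w$;
- both $\mathrm{Exec}(X,\rho)$ and $\mathrm{Exec}(X',\rho)$ are successful.

We show that $\mathcal S$ is unlikely under $\mathsf R$ and likely under $\mathsf Q$, and then bound the divergence between the two laws.

**Lemma 4 (Splicing).** $\mathsf R(\mathcal S)\le2^{-\lambda}$.

*Proof.* Condition on $(o,w,X,U_0)$. This fixes the instance and the Byzantine agent, and leaves a randomized causal attack. The instance has $\sum_v\|\theta_v\|^2=n\delta$, so it is $\delta$-heterogeneous. It therefore suffices to show that $\Pi$ is unsuccessful whenever $\mathcal S$ occurs.

*Views.* The arc simulated in phase $j$ is bounded by $e_m$ and $e_{c_j}$, and both indices lie in $C_j$. On $\mathcal S$, the two executions agree on these links through phase $j$. By induction on rounds, the simulation reproduces $\mathrm{Exec}(X',\rho)$ on the arc through phase $j$. So the Byzantine agent always sends its left neighbor the messages of $\mathrm{Exec}(X',\rho)$.

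Split the honest agents into two parts. The left part runs from the start of site $1$ through the left arm of site $w$, and the right part is the rest. Their data agree with $X'$ and $X$ respectively. The only link between them is $e_m$, on which the two executions agree. A second induction on rounds shows that the left part has its views from $\mathrm{Exec}(X',\rho)$ and the right part has its views from $\mathrm{Exec}(X,\rho)$.

Both executions are successful and have $x^*=0$. Hence all honest agents accept, and
$$\frac1h\sum_{v\in\mathcal H}\|\hat x_v\|^2<\frac{2n\epsilon}{n-1}\le4\epsilon.\tag{3}$$

*Admissible models.* The honest data sum to $G=2s\ell(X'_w-X_w)$. Since $X'_w\neq X_w$,
$$\|G\|\ge2s\ell\sqrt d\ge2\ell\sqrt\delta\ge\frac{n\sqrt\delta}{2^{12}m}.$$
Moreover, $\bar\theta=G/h$ and $\Delta=n\delta-\|G\|^2/h$. By (1), the admissible set is a ball about $G/h$ with squared radius
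$$\frac{\delta'-\delta}{h}+\frac{\|G\|^2}{h^2n}.$$
Put $\xi=(\delta'-\delta)/n$. Every admissible $x$ satisfies
$$\|x\|\ge\frac{\|G\|}{h}\Big(1-\frac1{\sqrt n}\Big)-\sqrt{2\xi}\ \ge\ \frac{\sqrt\delta}{2^{13}m}-\sqrt{2\xi}\ \ge\ 4\sqrt{\epsilon+\xi}-\sqrt{2\xi}\ \ge\ 3\sqrt\epsilon .$$
The third step uses $m\le2^{-15}\nu$. The last uses $3\sqrt\epsilon+\sqrt{2\xi}\le\sqrt{11(\epsilon+\xi)}$.

By (3) and the triangle inequality, the root mean square distance of the outputs from $x$ exceeds $\sqrt\epsilon$. Neither outcome *b)* nor outcome *c)* holds. ∎

In the next two lemmas, all entropies and mutual informations are under $\mathsf Q$ and are conditioned on $o$, which we omit. Define
$$k_j=\frac1m\sum_{i=1}^mH(\tau_i^j\mid\tau_i^{<j},\rho).$$
The chain rule and Definition 2 give $\sum_jk_j\le k$. Because $o$ is uniform, each $e_i$ is a uniformly chosen site boundary, so the $m$ terms in this sum are equal. Also, $W_{<j}$ contains $\tau_i^{<j}$ for every $i\in C_j$. Therefore
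$$H(W_j\mid W_{<j},\rho)\le|C_j|\,k_j.\tag{4}$$

**Lemma 5 (The ideal experiment).** If $M_0\ge k/d$, then $\mathsf Q(\mathcal S)\ge1/2$.

*Proof.* By (4), $H(W\mid\rho)\le|C_0|k=mk/M_0\le md$. The index $w$ is independent of $(X,\rho,W)$, so
$$H(X_w\mid Z)=\frac1mH(X\mid\rho,W)\ge8d-d=7d.$$
Given $Z$, the variables $X_w$ and $X'_w$ are independent. Thus $H(X_w\mid X'_w)\ge7d$, and Fano's inequality gives
$$\mathsf Q(X'_w\ne X_w)\ge\frac{7d-1}{8d}\ge\frac34 .$$
The pairs $(X,\rho)$ and $(X',\rho)$ have the same law given $o$. So each of the two executions is unsuccessful with probability at most $2^{-\lambda}\le1/8$. The first condition of $\mathcal S$ holds almost surely. ∎

**Lemma 6 (The price of causality).** If $M\ge2$, then $D(\mathsf Q\|\mathsf R)\le k/(M-1)$. If $M=1$, then $D(\mathsf Q\|\mathsf R)\le k$.

*Proof.* Expand both laws in the order (2). They differ only in the factors for the $\rho_j$, which $\mathsf R$ draws from their priors. Since $\rho_j$ is independent of $(w,X,\rho_{<j})$, and $U_{j-1}$ contains the earlier $U$'s,
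$$D(\mathsf Q\|\mathsf R)=\sum_{j=1}^rD_j,\qquad D_j=I(\rho_j;U_{j-1}\mid w,X,\rho_{<j}).\tag{5}$$

Fix $j$, and let $Y=(X_w,\dots,X_{c_{j-1}})$. The variable $W_{<j}$ is a function of $(X,\rho_{<j})$, and conditioning cannot increase entropy. Hence
$$\begin{aligned}
D_j&\le H(U_{j-1}\mid w,X_{<w},\rho_{<j},W_{<j})-H(U_{j-1}\mid w,X,\rho)\\
&=H(U_{j-1}\mid w,X_{<w},\rho_{<j},W_{<j})-H(U_{j-1}\mid Z)\\
&=H(Y\mid w,X_{<w},\rho_{<j},W_{<j})-H(Y\mid Z)\\
&=I(Y;W_{\ge j}\mid w,X_{<w},\rho,W_{<j}).
\end{aligned}$$
The second line holds because $Z$ is a function of $(w,X,\rho)$ and $X'$ is independent of $X$ given $Z$. The third holds because $(X',Z)$ and $(X,Z)$ have the same law. The fourth holds because $\rho_{\ge j}$ is independent of $(w,X,\rho_{<j})$, and so can be added to the conditioning in the first entropy.

The set $C_{j-1}$ cuts the sites into $|C_{j-1}|$ equal blocks. Fix a value of $w$, let $B$ be its block, and let $X_{<B}$ be the data of the earlier blocks. The variable $Y$ is a suffix of $X_B$, so the chain rule gives
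$$I(Y;W_{\ge j}\mid X_{<w},\rho,W_{<j})\le I(X_B;W_{\ge j}\mid X_{<B},\rho,W_{<j}).$$
The block $B$ is uniform. Averaging, applying the chain rule over blocks, and using (4), we get
$$D_j\le\frac{I(X;W_{\ge j}\mid\rho,W_{<j})}{|C_{j-1}|}\le\sum_{l=j}^r\frac{|C_l|}{|C_{j-1}|}\,k_l=\sum_{l=j}^r\frac{k_l}{M^{\,l-j+1}} .$$
For $M\ge2$, summing over $j$ gives at most $\sum_lk_l/(M-1)\le k/(M-1)$.

For $M=1$, every $C_j$ equals $\{m\}$ and every $U_j$ equals $X'_{\ge w}$. The sum (5) is then $I(\rho;U_0\mid w,X)$. By the same two properties of $X'$, this is at most
$$H(U_0\mid w,X_{<w})-H(U_0\mid Z)=I(X_{\ge w};W\mid w,X_{<w},\rho)\le H(W\mid\rho)\le k.\qquad∎$$

**Lemma 7 (The cost of learning alone).** $k\ge d/3$.

*Proof.* By a volume argument, the ball of radius $\sqrt\delta$ contains $4^d$ points at mutual distance at least $\sqrt\delta/4$. Let $\theta$ be uniform among them. Give $\theta$ to an arc of $\lfloor n/2\rfloor$ agents and $0$ to the others. These instances are $\delta$-heterogeneous, and their minimizers are at least $\sqrt\delta/12$ apart.

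In a successful adversary-free execution, the average output outside the arc is within $\sqrt{2\epsilon}$ of $x^*$. Since $\epsilon\le2^{-30}\delta$, this average identifies $\theta$. It is a function of $\rho$ and the transcripts of two links. Fano's inequality gives $2k\ge\frac78\cdot2d-1\ge\frac34d$. ∎

*Proof of Theorem 1.* Suppose $M_0\ge k/d$ and $M_0M^r\le m^*$. Apply the data processing inequality to the indicator of $\mathcal S$. Lemmas 4 and 5 give
$$D(\mathsf Q\|\mathsf R)\ge\mathsf Q(\mathcal S)\log\frac1{\mathsf R(\mathcal S)}-1\ge\frac\lambda2-1\ge\frac\lambda6.\tag{6}$$

If $k>m^*d$, then $k>2^{-16}\nu d\ge2^{-17}\Psi_r(\nu,d,\lambda)$ and we are done. Otherwise, take $M_0=m^*$ and $M=1$. By (6) and Lemma 6, $k\ge\lambda/6$.

Now take
$$M_0=\lceil k/d\rceil\le\frac{4k}d,\qquad M=\Big\lfloor\frac{6k}\lambda\Big\rfloor+2\le\frac{18k}\lambda .$$
The two inequalities use Lemma 7 and $k\ge\lambda/6$. We have $k/(M-1)<\lambda/6$. If $M_0M^r\le m^*$, Lemma 6 would contradict (6). Hence
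$$\frac{4k}d\Big(\frac{18k}\lambda\Big)^r>m^*\ge2^{-16}\nu,$$
which gives $k\ge2^{-21}(\nu d\lambda^r)^{1/(r+1)}$. Together with Lemma 7, this proves the theorem. ∎

### B. Proof of Theorem 2

*1) No Byzantine agents.* All labels are the true sums. They pass the child checks by Cauchy–Schwarz, and the final check because $(g_v)$ is balanced. All versions of each item coincide. So the only possible cause of an alarm is an excess of keys.

Since $\sum_v\pi_v\le1$, the number $K$ of keys in one challenge satisfies
$$\mathbb E\,2^K=\prod_v(1+\pi_v)^t\le e^t.$$
Thus $\Pr(K>3t)\le(e/8)^t\le2^{-t}$. A union bound over the challenges proves part A.

*2) Byzantine agents present.* Call an execution *quiet* if no honest agent raises the alarm before the alarm phase. By Assumption 1, if some honest agent accepts, then the execution is quiet. In a quiet execution, all honest agents agree on every compared string, again by Assumption 1. This covers the candidates, the key sets and the final lists.

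It remains to bound the probability of a quiet execution when $(g_u)_{u\in\mathcal H}$ has no balanced extension. We assume this from now on, and assume that the initial checks pass.

**Lemma 8 (Honest weight).** $\sum_{u\in\mathcal H}\pi_u\ge1/2$.

*Proof.* Otherwise $\sum_{\mathcal H}\|g_u\|^2<b\Gamma$, and in particular $b\ge1$. Assign $-\frac1b\sum_{\mathcal H}g_u$ to each Byzantine agent. The resulting family sums to zero. By Cauchy–Schwarz, its squared norms sum to at most
$$\Big(1+\frac hb\Big)\sum_{\mathcal H}\|g_u\|^2<n\Gamma.$$
This is a balanced extension, a contradiction. ∎

Thus, even a small honest minority holds constant election weight whenever there is something to detect.

**Lemma 9 (Conflicting records).** If no honest agent has raised the alarm by the end of the sum phase, then two honest agents in some dyadic interval hold different records of it.

*Proof.* Suppose that all honest members of each interval agree on its record. The maximal dyadic intervals with no honest member partition $\mathcal B$. Let $J'$ be one of them. Its parent has an honest member, and the common record of the parent assigns $J'$ a label $(G,q)$ with $\|G\|^2\le|J'|q$. Set $z_v=G/|J'|$ for $v\in J'$, and set $z_u=g_u$ for honest $u$.

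We claim that, for every interval $J$ with an honest member, the honest members' label $(G,q)$ satisfies
$$G=\sum_{v\in J}z_v,\qquad q\ge\sum_{v\in J}\|z_v\|^2.$$
This holds at height $0$. For the inductive step, consider the common record of $J$. If a child contains an honest agent, its entry is that agent's own label, and the induction hypothesis applies. If the child contains none, the two relations hold by the choice of $z$. Adding the entries proves the claim.

The check at the root now shows that $z$ is a balanced extension, a contradiction. ∎

Condition on the history through the sum phase. If an honest agent has raised the alarm, the execution is not quiet. Otherwise, Lemma 9 supplies honest agents $u,v$ with different versions of a record. That record is an item of some stage $j_0$.

Suppose $u$ and $v$ hold different versions of an item of stage $j$. If $j=0$, their stage-$0$ lists differ.

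If $j\ge1$, condition on the history before challenge $j$, and assume no honest alarm so far. The two versions are then fixed, distinct strings of equal length. Their hashes differ by a nonzero polynomial of degree less than $|\mathbb F|/2$, so at least half of all keys separate them. By Lemma 8, the probability that no honest agent draws a separating key is at most
$$\prod_{u'\in\mathcal H}\Big(1-\frac{\pi_{u'}}2\Big)^t\le e^{-t/4}.$$
In a quiet execution, the common key set contains every key drawn by an honest agent. If one of them separates the versions, then the digests differ, and so do the stage-$j$ lists of $u$ and $v$. Keys added by the adversary cannot undo this.

For $j<r$, these two lists are different versions of one item of stage $j+1$. We apply the argument to stages $j_0,\dots,r$ in turn. Outside an event of probability at most $re^{-t/4}\le2^{-\lambda}$, a quiet execution would leave $u$ and $v$ with different final lists. That is impossible, which proves part B.

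*3) Complexity.* We first reduce the range of $r$. If $\lambda>nd$, use $r=0$, which leaves $\Psi_r$ unchanged. If $\lambda\le nd$ and $r>\log(nd)$, use $\lfloor\log(nd)\rfloor$ challenges, which at most doubles $\Psi_r$. So we may assume that $r\le\Lambda$ and that
$$\kappa:=(nd\lambda^r)^{1/(r+1)}\le nd,\qquad\text{with }\kappa\ge\lambda\text{ if }r\ge1.$$
In particular, $\Psi_r=d+\kappa$. Set
$$a_0=\min\big\{L,\ \max\{0,\lceil\log(\kappa/d)\rceil\}\big\},\qquad a_j=\min\big\{L,\ a_{j-1}+\lceil\log(\kappa/\lambda)\rceil\big\}.$$
Since $(\kappa/d)(\kappa/\lambda)^r=n$, we have $a_r=L$.

Call $O(\Lambda)$ bits a *word*. A record has $O(d)$ words. A list has at most $4n$ entries, each a record or $3t$ field elements. A field whose elements fit in one word is therefore large enough. Each link carries the following.

- The candidates and the sum phase take $O(d(L+1))$ words.
- Stage $0$ has fewer than $2^{a_0}$ items per interval, and takes $O(d+\kappa)$ words.
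- Stage $j\ge1$ has at most $2\cdot2^{a_j-a_{j-1}}\le4\kappa/\lambda$ items per interval. It takes $O(\kappa t/\lambda)$ words, including the keys.
- The final comparison costs no more than a constant times the bound for the last stage.

All messages follow a fixed schedule except for keys, alarms and the moment at which an agent falls silent. Each of these needs one more word for its round number. Since $r\le\Lambda$ and $t/\lambda=O(\Lambda)$, the total is $O((d+\kappa)\Lambda^2)$ words.

The fixed formats and the cap on keys enforce the same bound under attack. There are $O(L+r+1)$ sweeps and floods, of $O(n)$ rounds each. This proves part C. ∎

### C. Proof of Corollary 3

*1) Smooth losses.* Run AUDIT with $\alpha=2\zeta$ and $\Gamma=(\sqrt\delta+2\zeta)^2$.

If $\mathcal B=\emptyset$, then $\|g_v-\nabla F_v(x^*)\|\le2\zeta$ for every $v$. The gradients at $x^*$ sum to zero and have root mean square at most $\sqrt\delta$. So $(g_v)$ is balanced, and Theorem 2.A gives outcome *a)*.

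If $\mathcal B\ne\emptyset$, consider the event of Theorem 2.B. If no honest agent accepts, outcome *c)* holds. Otherwise there are a common candidate $\hat x$ and a balanced extension $z$.

Replace each honest $z_u$ by $\nabla F_u(\hat x)$. The sum of the family now has norm at most $3n\zeta$, and its root mean square is at most $\sqrt\delta+3\zeta$. Subtract this sum from one Byzantine entry. The new family sums to zero and has root mean square at most
$$\sqrt\delta+3\zeta+3\sqrt n\,\zeta\le\sqrt{\delta'}.$$
Hence $\hat x\in\mathcal A(\mathcal H,P,\delta')\subseteq\mathcal A(\mathcal H_\top,P,\delta')$, which gives outcome *b)*.

*2) Optimality.* The lower bound is Theorem 1 with $\nu=n$.

For the upper bound, put $\zeta=\epsilon/(50n^2\sqrt\delta)$. Each agent rounds the coordinates of $\theta_v$ to multiples of $\zeta/\sqrt d$. The rounded vectors are added up the spanning tree. The root rounds their mean to the same grid and sends it down. Each agent takes what it receives as its candidate $\hat x_v$, reading a missing or out-of-range message as $0$. It sets $g_v$ to $\hat x_v$ minus its rounded data point.

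This learning phase is deterministic, uses $p=O(\log(nd))$, and costs $O(d\log(nd))$ bits per link. It meets the hypotheses of part A with $\beta=1$, and $\zeta^2<\epsilon$. This settles the case $\mathcal B=\emptyset$.

When $\mathcal B\neq\emptyset$, the proof of part A shows that, with probability at least $1-2^{-\lambda}$, any accepted model is common to the honest agents and lies in $\mathcal A(\mathcal H,P,\delta'')$, where
$$\delta''-\delta=12\sqrt{n\delta}\,\zeta+36n\zeta^2<\epsilon/n.$$
By (1), the sets $\mathcal A(\mathcal H,P,\delta)$ and $\mathcal A(\mathcal H,P,\delta'')$ are concentric balls. The smaller is nonempty, because Assumption 2 gives $\Delta\le n\delta$. Their squared radii differ by $(b/h)(\delta''-\delta)<\epsilon$, so their radii differ by less than $\sqrt\epsilon$.

The accepted model is therefore at squared distance less than $\epsilon$ from $\mathcal A(\mathcal H,P,\delta)$, and the execution is $(\epsilon,\delta)$-successful. Theorem 2.C gives the stated cost. ∎
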